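# PF-ST: FILTERING LINEAR GAUSSIAN SIGNALS THROUGH SMOOTH MULTIMODAL SENSORS, WITH A 1/log n THRESHOLD ON THE KALMAN VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear Gaussian signal of any dimension, stable or not, observed through $n$ conditionally independent readings, each of one linear functional of the state. The likelihoods may be multimodal. We assume that their logarithms have bounded second and third derivatives, that their Fisher information is bounded below, and that the data come from the model. Let $h_1,\dots,h_n$ be the predictive variances of the Kalman filter for the same system with Gaussian sensors. We give an online algorithm, PF-ST, whose particles are log-concave laws. For a fixed expected total variation error and any $p\ge1$, the logarithm of its number of particles is at most $\sum_k\min\{1,(Cph_k)^p\}$, up to a logarithmic factor. If all $h_k\le h\le c$, this sum can be made at most $ne^{-c/h}$. If $h\le c/\log n$, one particle suffices and the running time is polynomial. We also prove two lower bounds. With failure-prone sensors, the posterior can need $\exp(ne^{-C/h})$ log-concave components. With a phase sensor, no polynomial-time algorithm exists at $h=C/\log n$, unless learning parity with noise is easy.

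**Index Terms:** particle filter, multimodal likelihood, log-concave sampling, leverage scores, sensor networks.

## 1. INTRODUCTION

Filtering asks for the conditional law of a hidden state $X_t\in\mathbb R^M$ given the observations made up to time $t$. When the observation likelihood (OL) is multimodal, the standard tool is the particle filter (PF) [3]. In general it needs a number of particles that is exponential in $M$ [4].

The algorithms PF-EIS and PF-MT of Vaswani [1, 2] rest on the idea that a narrow state transition pdf (STP) removes the modes created by the OL. They sample a few "effective" coordinates and treat the posterior of the rest as unimodal. This raises two questions. How narrow must the STP be? How much must be sampled when it is not narrow enough? The unimodality theorem of [1] covers one time step of one particle, and it assumes that the negative log OL is convex near the predicted state. In a large network of unreliable sensors this is rarely true, because a single node with only outlying readings violates it.

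We answer both questions, in the worst case and up to constants and logarithmic factors, for linear Gaussian signals and data generated by the model. The sensors must have smooth log-likelihoods and Fisher information at least 1 (Assumption 1). Replace each sensor by a Gaussian one of unit noise variance, and let $h_k$ be the Kalman predictive variance of the quantity measured by reading $k$. These numbers can be computed offline. Theorem 1 shows that, for any $p\ge1$,

$$K_p=\sum_{k=1}^n\min\{1,(Cph_k)^p\}$$

acts as an effective dimension. At fixed accuracy, the posterior can be sampled with $\exp(\tilde O(K_p))$ particles and polynomial work per particle. No stability, sparsity, spatial locality or low rank is required.

For $p=1$, the sum is at most a constant times the mutual information of the Gaussian system, which is the exponent for importance sampling from the prior [5]. Larger $p$ can make it exponentially smaller. If all $h_k\le h\le c$, it becomes $ne^{-c/h}$, and the algorithm runs in polynomial time once $h\le c/\log n$.

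Section 3 shows that the rate $ne^{-\Theta(1/h)}$ is the right one. It is unconditionally necessary for the logarithm of the number of log-concave components (Theorem 2). It is also, up to a logarithm, the size of an instance of learning parity with noise (LPN) that can be embedded in such a filtering problem (Theorem 3). So if LPN is hard, the threshold for polynomial time in this class is $h\asymp1/\log n$.

One application is the temperature field of [1], in which velocities follow a random walk and sensors fail at any fixed rate below one. Over $T$ steps, its posterior can be sampled in polynomial time whenever the noise variance at each node is at most $c/\log^4(MT)$. The spatial correlation is arbitrary.

Earlier guarantees in large dimension are of a different kind. Local PFs [6] need spatially local, strongly mixing models and control local marginals. Robust Kalman filters [7] control an estimation loss, not the posterior. The closest results in method use Fisher information to make a non-log-concave posterior locally log-concave [8, 9, 10]. They work on a Euclidean ball around a supplied initial point, in a dimension that is a small power of the sample size. We work on intersections of slabs, which the algorithm locates itself, and the dimension may exceed $n$.

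Several ingredients are borrowed. Decompositions through auxiliary Gaussian variables are used for Ising models in [11] and for regression with random design in [12]. Gating and branching come from multiple hypothesis tracking [13], and mixture representations from Gaussian sum filters [14]. The $h_k$ are the online leverage scores of [15]. Our Lemma 2 adapts the barrier argument of that paper from first moments to moments of order $1/h$. Periodic observations are a known source of cryptographic hardness [16].

**Organization:** Sec. 2 gives the algorithm and its analysis. Sec. 3 gives the lower bounds. Examples and open issues are in Sec. 4.

## 2. PF-ST: PF WITH SAMPLE TRACKER

The signal is

$$X_0=B_0\nu_0,\qquad X_t=A_tX_{t-1}+B_t\nu_t,\quad t=1,\dots,T,\tag{1}$$

with independent $\nu_t\sim\mathcal N(0,I_M)$ and arbitrary known matrices $A_t,B_t$. List the readings $Y_1,\dots,Y_n$ in time order, breaking ties arbitrarily. Given the signal they are independent, and $Y_k$ has density $f_k(\cdot\,|Z_k)$, where $Z_k=u_k^\top X_{t_k}$ for a known vector $u_k$. Known means can be absorbed into $f_k$. A reading may take values in any space.

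**Assumption 1** *Each $f_k$ is positive, and $e_k(y,z)\triangleq-\log f_k(y|z)$ is three times continuously differentiable in $z$. With primes denoting derivatives in $z$, for all $k,y,z$,*

$$|e_k''(y,z)|\le L,\qquad |e_k'''(y,z)|\le L,\qquad \int e_k''(y,z)f_k(y|z)\,dy\ge1 .$$

The integral is the Fisher information. Any positive lower bound on it can be made equal to 1 by rescaling $z$. Note that $L\ge1$.

Let $\xi=(\nu_0,\dots,\nu_T)\in\mathbb R^d$, with $d=M(T+1)$, and write $Z_k=a_k^\top\xi$. Let $\pi_k$ be the law of $\xi$ given $Y_{1:k}$. The filtering and smoothing distributions are linear images of $\pi_k$. Define

$$\Lambda_k=I+\sum_{l\le k}a_la_l^\top,\qquad h_k=a_k^\top\Lambda_{k-1}^{-1}a_k,\qquad H=\max_kh_k .$$

Thus $h_k$ is the variance of $Z_k$ given $Z_1,\dots,Z_{k-1}$, each observed in independent $\mathcal N(0,1)$ noise. For $p\ge1$, put

$$K_p=\sum_{k=1}^n\min\{1,(2^{17}L^2p\,h_k)^p\}.$$

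Fix $p\ge1$ and $0<\varepsilon\le1/2$. The algorithm uses the parameters

$$r=\frac1{32L},\qquad\theta=\frac1{96L^2p},\qquad\eta=\frac{\varepsilon}{40n},\qquad s=\lfloor4K_p/\varepsilon\rfloor,$$

$$\beta=\frac8{r^2}\log\frac{12L}{\eta},\qquad\rho=1+4\sqrt{H\log(2/\eta)},\qquad R_k=|a_k|\sqrt{2\log(2/\eta)} .$$

For an interval $G$, define the window $w_G(z)=P(z+\zeta\in G)$, where $\zeta\sim\mathcal N(0,1/\beta)$. The windows of any partition of the line sum to one.

A *particle* after $k$ readings is a list of intervals $J=(J_1,\dots,J_k)$, together with numbers $\kappa_1,\dots,\kappa_k$. It carries a measure and a matrix,

$$\mu_J(d\xi)=\mathcal N(d\xi;0,I)\prod_{l\le k}f_l(Y_l|a_l^\top\xi)\,w_{J_l}(a_l^\top\xi),\qquad D_J=\tfrac12I+\sum_{l\le k}(\kappa_l-\tfrac14)a_la_l^\top .$$

We write $\bar\mu_J$ for the normalized measure. The number $\kappa_l$ will be a lower bound on the curvature of the $l$-th factor. It may be negative. We start with one particle, the empty list.

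---

**Algorithm 1 PF-ST. Going from $k-1$ readings to $k$ readings**

Carry out steps 1–4 for each particle $J$.

1. *Sample Track:* Draw $\tilde\xi$ from a law within total variation distance $\eta$ of $\bar\mu_J$. Let $m$ be the point of $[-R_k,R_k]$ nearest to $a_k^\top\tilde\xi$.
2. *Partition:* If $a_k^\top D_J^{-1}a_k\le\theta$, form the *gate* $[m-r,m+r]$, and cut the rest of the line into consecutive *cells* of length $\beta^{-1/2}$. Otherwise the step is *forced*: there is no gate, and the whole line is cut into such cells, starting from $m$.
3. *Branch:* Each interval of the partition defines a child of $J$. For the gate, set $\kappa_k=e_k''(Y_k,m)-2rL$. For a cell, set $\kappa_k=1$.
4. *Prune:* Generate only those children whose list contains at most $s$ cells and whose new interval meets $[m-\rho,m+\rho]$.
5. *Output:* Estimate the masses $\mu_J(\mathbb R^d)$ of the new particles. Pick one with probability proportional to its estimate, and sample from it to accuracy $\eta$. If no particle is left, output 0.

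---

Running times count real arithmetic operations, Gaussian draws, and evaluations of $e_k,e_k',e_k''$ and the Gaussian distribution function. The size of the input is measured by $S=\log(2+\max_k|a_k|+\max_k|e_k'(Y_k,0)|)$.

**Theorem 1 (Filtering)** *Let the data follow the model above, and let Assumption 1 hold. Let $\hat\pi_k$ be the law of the $k$-th output of Algorithm 1, given $Y_{1:k}$. Then*

$$\mathbb E\,\|\hat\pi_k-\pi_k\|_{TV}\le\varepsilon\qquad\text{for every }k\le n .$$

*Each particle is strongly log-concave. The number of particles never exceeds*

$$N=\big(Cn\sqrt{1+H}\,\log(n/\varepsilon)\big)^{\lfloor4K_p/\varepsilon\rfloor},$$

*where $C$ depends only on $L$. The total running time is $N\cdot\mathrm{poly}(n,d,L,1/\varepsilon,S)$.*

**Corollary 1** *Let $c=(2^{17}eL^2)^{-1}$ and $0<h\le c$. If $h_k\le h$ for all but $K$ readings, then $p=c/h$ gives $K_p\le K+ne^{-c/h}$. In particular, if all $h_k\le c/\log(5n/\varepsilon)$, then $N=1$ and the running time is polynomial.*

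**Proof:** If $h_k\le h$, the $k$-th term of $K_p$ is at most $e^{-p}$. In the last case $K_p\le\varepsilon/5$, so $s=0$. ∎

For the analysis, consider the full tree of particles obtained by omitting step 4. Each node has its own independent random seed for step 1.

### 2.1. Every Particle Is Log-Concave

Write $\mu_J=e^{-V_J(\xi)}d\xi$.

**Lemma 1** *For all data and every node $J$ at depth $k$,*

$$D_J\succ0\qquad\text{and}\qquad\tfrac14\Lambda_k\preceq\nabla^2V_J\preceq(L+\beta)\Lambda_k .$$

**Proof:** A cell adds a positive semidefinite matrix to $D_J$. A gate has $\kappa_k-\frac14\ge-2L$, and it is offered only when $a_ka_k^\top\preceq\theta D_J$. The child's matrix is then at least $(1-2L\theta)D_J$. So $D_J\succ0$ by induction.

Next, fix an interval $G$ and a point $z$. Let $U$ have density proportional to $e^{-\beta(u-z)^2/2}$ on $G$. Differentiation gives

$$(\log w_G)'(z)=\beta(\mathbb EU-z),\qquad q_G(z)\triangleq-(\log w_G)''(z)=\beta-\beta^2\operatorname{Var}U .\tag{2}$$

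Thus $q_G\le\beta$. Also $q_G\ge0$, since $w_G$ is a convolution of log-concave functions. We need two better lower bounds.

* If $G$ is a cell, then $\operatorname{Var}U\le1/(4\beta)$. Hence $q_G\ge3\beta/4$.
* Suppose $\operatorname{dist}(z,G)\ge r$. The distance from $U$ to the endpoint of $G$ nearest $z$ has a density whose ratio to the exponential density of rate $\beta r$ is nonincreasing. That distance is therefore stochastically smaller than this exponential variable. So $\operatorname{Var}U\le2/(\beta r)^2\le1/(2\beta)$, and $q_G(z)\ge\beta/2$.

We claim that $e_l''(Y_l,z)+q_{J_l}(z)\ge\kappa_l$ for every $z$. Note that $\beta\ge4L$. For a cell, the left side is at least $3\beta/4-L\ge1$. For a gate with center $m$ and $|z-m|\le2r$, the claim follows from $|e_l'''|\le L$. For a gate and $|z-m|>2r$, the left side is at least $\beta/2-L\ge L\ge\kappa_l$. Consequently

$$\nabla^2V_J\succeq I+\sum_{l\le k}\kappa_la_la_l^\top=D_J+\tfrac12I+\tfrac14\sum_{l\le k}a_la_l^\top\succeq\tfrac14\Lambda_k .$$

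The upper bound follows from $e_l''+q_{J_l}\le L+\beta$. ∎

### 2.2. The True Path Rarely Branches

Let $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,1/\beta)$ be independent of each other and of everything else. The *true path* starts at the root of the full tree. At step $k$ it moves to the child whose interval contains $Z_k+\zeta_k$. Write $m_k,\kappa_k,D_k$ for the quantities along this path.

Given $Y_{1:k}$ and the seeds, the tree is fixed up to depth $k$. Given $\xi$ as well, the true path reaches $J$ with probability $\prod_{l\le k} w_{J_l}(Z_l)$. Hence

$$P(\xi\in\cdot\,,\ \text{the true path reaches }J\mid Y_{1:k},\text{seeds})=\frac{\mu_J(\cdot)}{\sum_{J'}\mu_{J'}(\mathbb R^d)},\tag{3}$$

where $J'$ ranges over the nodes at depth $k$. In particular, $\pi_k$ is exactly the normalized sum of these log-concave measures.

It remains to show that few of them carry most of the mass. The next lemma is the main step. Its bound has no dimensional factor.

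**Lemma 2** *The probability that step $k$ of the true path is forced is at most $(384L^2p\,h_k)^p$.*

**Proof:** Let $\mathcal G_j$ be generated by $\xi$, all seeds, $Y_{1:j}$ and $\zeta_{1:j}$. The center $m_j$, and whether step $j$ is forced, are $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the variables $Y_j$ and $\zeta_j$ are independent, and $Y_j\sim f_j(\cdot\,|Z_j)$. We first show that

$$\mathbb E[\kappa_j\mid\mathcal G_{j-1}]\ge\tfrac34 .\tag{4}$$

Cells have $\kappa_j=1$, so only the gate needs attention. If $|Z_j-m_j|\le2r$, the gate's value of $\kappa_j$ is at least $e_j''(Y_j,Z_j)-4rL$. This has mean at least $7/8$, and it is independent of whether the gate is chosen. If $|Z_j-m_j|>2r$, the gate is chosen with probability at most $e^{-\beta r^2/2}\le1/(12L)$, and its value is at least $1-3L$. Both cases give (4).

Now fix $k$. We may assume $a_k\ne0$. For $0\le j\le k-1$, define

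$$F_j=D_j+\tfrac14\sum_{j<l<k}a_la_l^\top,\qquad\phi_j=a_k^\top F_j^{-1}a_k .$$

Since $F_0\succeq\Lambda_{k-1}/4$, we have $\phi_0\le4h_k$. Since $F_{k-1}=D_{k-1}$, step $k$ is forced exactly when $\phi_{k-1}>\theta$. We show that $\phi_j^p$ is a supermartingale.

We have $F_j=F_{j-1}+x\,a_ja_j^\top$, where $x=\kappa_j-\frac12$. Here $|x|\le2L$, and $\mathbb E[x|\mathcal G_{j-1}]\ge\frac14$ by (4). If step $j$ is forced, then $x>0$ and $\phi_j\le\phi_{j-1}$. Otherwise, put

$$\tau=a_j^\top F_{j-1}^{-1}a_j,\qquad\sigma=(a_j^\top F_{j-1}^{-1}a_k)^2/\phi_{j-1}.$$

Both are $\mathcal G_{j-1}$-measurable. The Cauchy–Schwarz inequality and $F_{j-1}\succeq D_{j-1}$ give $0\le\sigma\le\tau\le\theta$. By the Sherman–Morrison formula,

$$\Big(\frac{\phi_j}{\phi_{j-1}}\Big)^p=\Big(1-\frac{x\sigma}{1+x\tau}\Big)^p\le e^{-y},\qquad y\triangleq\frac{p\sigma x}{1+x\tau}.$$

Because $|x\tau|\le\frac12$, we have $y\ge p\sigma(x-8L^2\theta)$ and $|y|\le4Lp\sigma\le1$. Using $e^{-y}\le1-y+y^2$,

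$$\mathbb E\big[(\phi_j/\phi_{j-1})^p\mid\mathcal G_{j-1}\big]\le1-p\sigma\big(\tfrac14-8L^2\theta-16L^2p\theta\big)\le1 .$$

Hence $\mathbb E\phi_{k-1}^p\le(4h_k)^p$. Markov's inequality completes the proof. ∎

**Lemma 3** *For $v>0$, $\;P(|Z_k-m_k|>v)\le2e^{-v^2/(16h_k)}+2\eta$.*

**Proof:** Condition on $Y_{1:k-1}$, on the seeds used in the first $k-1$ steps, and on the node $J$ that the true path has reached. By (3), $\xi$ has law $\bar\mu_J$. The seed of $J$ is still independent of $\xi$. So, outside an event of probability $\eta$, we may treat $\tilde\xi$ as an independent copy of $\xi$.

The Brascamp–Lieb inequality [17] states that $\operatorname{Var}(a^\top\xi)\le a^\top Q^{-1}a$ for a density $e^{-V}$ with $\nabla^2V\succeq Q\succ0$. By Lemma 1, $a_k^\top\xi$ therefore has variance at most $4h_k$ under every exponential tilt of $\bar\mu_J$. Integrating this bound twice gives

$$\mathbb E\,e^{\lambda a_k^\top(\xi-\tilde\xi)}\le e^{4h_k\lambda^2}\qquad\text{for all }\lambda .$$

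The Chernoff bound yields the first term. Finally, $P(|Z_k|>R_k)\le\eta$. When $|Z_k|\le R_k$, the truncation in step 1 can only move the center closer to $Z_k$. ∎

### 2.3. Proof of Theorem 1

*The true path survives.* It enters a cell at step $k$ only if the step is forced, or $|Z_k-m_k|>r/2$, or $|\zeta_k|>r/2$. The last event has probability at most $\eta$. For $y>0$ we have $2e^{-y}\le(p/y)^p$, so Lemma 3 bounds the probability of the second event by $(2^{16}L^2ph_k)^p+2\eta$. Together with Lemma 2, this shows that the expected number of cells on the true path is at most $K_p+3n\eta$. Since $s+1>4K_p/\varepsilon$, Markov's inequality gives

$$P(\text{more than }s\text{ cells})\le\varepsilon/4+3n\eta .$$

Lemma 3 with $v=\rho-1$ also gives $P(|Z_k+\zeta_k-m_k|>\rho)\le4\eta$ for each $k$. So the true path is pruned with probability at most $\varepsilon/4+7n\eta\le\varepsilon/2$.

*Accuracy.* By (3), the fraction of the mass of $\pi_k$ lost by pruning is the conditional probability that the true path has been pruned. This fraction bounds the total variation distance between $\pi_k$ and the normalized sum of the retained measures. Its mean is at most $\varepsilon/2$.

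In step 5, compute all masses within a factor $1\pm\eta$, with total failure probability at most $\eta$. These errors and the final draw add at most $4\eta$. Averaging over the seeds cannot increase the distance, by convexity. The expected error is thus at most $\varepsilon$.

*Number of particles.* A parent has at most one gate child and at most $Q=2\rho\sqrt\beta+4$ retained cell children. A retained list has at most $s$ cells. So there are at most $\sum_{j\le s}\binom njQ^j\le(1+nQ)^s\le N$ particles.

*Running time.* We use the following published results. Let $V$ be twice continuously differentiable on $\mathbb R^d$, with $I\preceq\nabla^2V\preceq\chi I$. Then one can sample from the density proportional to $e^{-V}$ within total variation distance $\eta$ [18]. One can also estimate $\int e^{-V}$ within a factor $1\pm\eta$, with probability $3/4$ [19, Theorem 1.1]. Both take time polynomial in $d$, $\chi$, $1/\eta$ and $\log(2+|\nabla V(0)|)$. The last quantity pays for locating the minimizer by gradient descent. Taking medians reduces the failure probability to $\eta/N$, at the cost of a factor $O(\log(N/\eta))$.

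In the variable $\frac12\Lambda_k^{1/2}\xi$, Lemma 1 gives $\chi=4(L+\beta)$ for every particle. The $l$-th interval of a retained particle lies within distance $R_l+\rho+1$ of the origin. By (2), the logarithm of the gradient norm at the origin is therefore $O(S+\log(nL/\varepsilon))$. Each particle thus costs polynomial time. ∎

**Remark 1** *PF-MT tracks a mode, whereas step 1 tracks a sample. The difference matters in Lemma 3. For a product of $d$ copies of a skewed strongly log-concave law, the mode can lie of order $\sqrt d$ standard deviations from the mean along the diagonal. A sample is typically within a few standard deviations along any fixed direction.*

## 3. LOWER BOUNDS

Both constructions use a static signal $X\sim\mathcal N(0,hI_M)$, which is a special case of (1). In this section $c$ and $C$ are positive absolute constants.

### 3.1. The Number of Log-Concave Components

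The failing sensor of [1] is

$$f(y|z)=(1-\alpha)\,\mathcal N(y;z,\sigma^2)+\alpha\,\mathrm{Unif}(y;-y_0,y_0),\qquad0<\alpha<1 .\tag{5}$$

For $|y|>y_0$, $e$ is quadratic in $z$. For $|y|\le y_0$, it is minus the logarithm of a Gaussian function plus a positive constant. In both cases $e''$ and $e'''$ are uniformly bounded. The Fisher information is at least $\int(\partial_zf)^2dy/\sup f$, which is bounded below uniformly in $z$. It is at most $1/\sigma^2$. So Assumption 1 holds after rescaling $z$.

Take $\alpha=0.4$, $\sigma=1$, $y_0=10$ and $0<h\le1$. Read each coordinate of $X$ exactly $b=\lceil100/h\rceil$ times, so that $n=Mb$. The rescaling factor is at most 1, so all $h_k\le h$.

**Theorem 2 (Components)** *In this model, put $K'=ne^{-C/h}$. With probability at least $1-e^{-K'}$, every mixture of fewer than $ce^{K'}$ log-concave laws is at total variation distance more than $c$ from the posterior of $X$.*

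**Proof:** The posterior is a product over coordinates. Consider one coordinate, and suppose that its readings satisfy $|y_j|\in[7.5,8.5]$. Its posterior density is proportional to

$$F(x)=\exp\Big(-\frac{x^2}{2h}+\sum_{j\le b}\psi(y_j-x)\Big),\qquad\psi(v)=\log(1+\lambda e^{-v^2/2}),$$

where $11<\lambda<12$. We have $0\le\psi\le\log13$. Also $\psi(v)\ge2$ for $|v|\le1$, and $\psi(v)\le10^{-7}$ for $|v|\ge6.5$.

One of the intervals $\pm[7.5,8.5]$ contains at least half of the readings. On it, $F\ge e^{b-37/h}\ge e^{0.6b}$. Over the set of points at distance at least 6.5 from all readings, $F$ integrates to at most $3e^{10^{-7}b}$. That set therefore has posterior probability at most $e^{-50}$. It contains $I_0=[-1,1]$ and $\{|x|\ge15\}$.

If all readings are positive, the same set contains the negative half-line. The posterior odds of $x>0$ then exceed 1. If all readings are negative, the odds are below 1. Changing the sign of one reading changes the odds by a factor of at most $13^2$. So, for any magnitudes $|y_j|\in[7.5,8.5]$, some choice of signs gives odds in $[13^{-2},13^2]$. Call the coordinate *split* in this case.

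A split coordinate gives mass at least $1/200$ to each of $I_+=(1,15)$ and $I_-=(-15,-1)$. Given $X$, each reading has density at least $1/50$ on $[-10,10]$. So coordinates are split independently, each with probability at least $q=50^{-b}$. With probability at least $1-e^{-Mq/8}$, the number $m$ of split coordinates is at least $Mq/2$.

Let $\nu$ be log-concave on $\mathbb R^M$. Its marginals $\nu_i$ are unimodal, so

$$\nu_i(I_0)\ge\tfrac17\min\{\nu_i(I_+),\nu_i(I_-)\}.$$

Thus either $\nu_i(I_0)\ge1/2800$, or one of $\nu_i(I_\pm)$ is at most $1/400$. Write $\pi^i$ for the posterior marginal and put $\delta=1/3000$. In either case, each split coordinate has a set $E_i$ with $\nu_i(E_i)\ge\pi^i(E_i)+\delta$. Define

$$\Phi(x)=\frac1m\sum_{i\text{ split}}\big(\mathbf 1_{E_i}(x_i)-\pi^i(E_i)\big).$$

Since $\Phi\le1$ and $\mathbb E_\nu\Phi\ge\delta$, the set $\{\Phi\ge\delta/2\}$ has $\nu$-probability at least $\delta/2$. By Hoeffding's inequality, its posterior probability is at most $e^{-m\delta^2/2}$.

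For a mixture of $N$ laws, take the union of the corresponding $N$ sets. This shows that the total variation distance is at least $\delta/2-Ne^{-m\delta^2/2}$. To finish, take $c=\delta/4$, and take $C$ so large that $ne^{-C/h}\le\delta^2Mq/4$. ∎

### 3.2. Running Time

The posterior in Theorem 2 is a product, so it is easy to sample by other means. To obtain a bound on all algorithms, we use the *phase sensor*

$$f(y|z)=\tfrac14\big(1+\tfrac12\cos(z-\pi y/2)\big),\qquad y\in\{0,1,2,3\}.\tag{6}$$

Its Fisher information is at least $1/12$. So Assumption 1 holds in the variable $z/\sqrt{12}$, with an absolute constant $L$. In the original units, $12h_k$ is the Kalman predictive variance for observation noise of variance 12.

In the problem $\mathrm{LPN}_m$, one receives independent samples $(g,\chi)$, with $g$ uniform on $\{0,1\}^m$. The task is to distinguish two cases. In the *parity case*, $\chi$ is the inner product modulo 2 of $g$ with a fixed, uniformly drawn secret, flipped with probability $1/4$. In the *null case*, $\chi$ is an independent uniform bit. The best known running time is $2^{O(m/\log m)}$ [20].

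**Theorem 3 (Hardness)** *Let $0<h\le1$, and suppose $m=\lfloor ne^{-C/h}/\log n\rfloor\ge C$. Suppose an algorithm runs in time $\tau$ and samples the posterior with expected total variation error at most $1/4$. Suppose it does so for every static Gaussian model of dimension at most $n$ with $n$ phase readings and all $h_k\le h$. Then $\mathrm{LPN}_m$ can be solved with advantage at least $1/2$ in time $\tau+\mathrm{poly}(n)$, from at most $n$ samples.*

**Proof:** *The model.* We specify $M$ below. Let $b=\lceil4/h\rceil$ and $j_0=\lceil\log_2M\rceil$. The readings come in two stages.

1. For each coordinate $i$ and for $j=0,\dots,j_0-1$ in turn, take $b$ readings at $z=2^jX_i$.
2. Take $n_2=\lceil C_1M\log M\rceil$ readings at $z_l=\frac12g_l^\top X$. The vectors $g_l\in\{0,1\}^M$ are independent, uniform and known, and $C_1$ is a large constant.

In stage 1, the Kalman predictive variance is at most $h$ for $j=0$. For $j\ge1$ it is at most $4\cdot12/b\le12h$. After stage 1, the coordinates in the Gaussian system are independent, with variances at most $12h/4^{j_0}\le12h/M$. So stage 2 also has predictive variances at most $12h$. Thus all $h_k\le h$, whatever the $g_l$ are.

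*Hidden uniform bits.* Write $X_i=\varphi_i+2\pi k_i$, with $\varphi_i\in[0,2\pi)$ and $k_i\in\mathbb Z$. Stage 1 depends only on $\varphi$. Stage 2 depends only on $\varphi$ and the parities of the $k_i$.

Given $\varphi_i$, let $q_i$ be the probability that $k_i$ is odd. We can generate the parity as follows. With probability $2\min(q_i,1-q_i)$, declare coordinate $i$ *free* and give it a uniform parity. Otherwise give it the more likely parity. Comparing the terms $k_i=0$ and $k_i=-1$ shows that a coordinate is free with probability at least

$$4P(\pi\le X_i\le2\pi)\ge e^{-C_2/h}.$$

Take $M=\lceil4me^{C_2/h}\rceil$. Then there are at least $m$ free coordinates with probability $1-e^{-\Omega(m)}$. If $C$ is large enough, the number of readings, $Mbj_0+n_2$, is at most $n$. Pad it to $n$ with readings at $z=0$.

*Simulation.* Draw $\varphi$, the set of free coordinates, and the readings of stage 1. Reject if fewer than $m$ coordinates are free. Identify the parities of the first $m$ free coordinates with the unknown LPN secret, and draw all other parities directly.

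For each $l$, take an LPN sample $(g,\chi)$. Place $g$ on those $m$ coordinates of $g_l$, and fill the other entries uniformly. Add to $\chi$ the known contribution of the other coordinates to $g_l^\top k$ modulo 2, and call the result $\chi_l$. Draw the $l$-th reading $Y_l$ of stage 2 from

$$\tfrac14\big(1+\cos(\tfrac12g_l^\top\varphi+\pi\chi_l-\pi y/2)\big).$$

In the parity case, averaging over the flip multiplies the cosine by $\frac34-\frac14=\frac12$. The data then have the law of the model. In the null case, these readings are independent and uniform, and they are independent of the $g_l$.

*The test.* Run the algorithm for at most $\tau$ steps, and let $\hat X$ be its output. Accept if $\Psi(\hat X)\ge1/8$, where

$$\Psi(x)=\frac1{n_2}\sum_{l\le n_2}\cos\big(\tfrac12g_l^\top x-\pi Y_l/2\big).$$

Under the model, the terms of $\Psi(X)$ are independent with mean $1/4$, given $X$ and the $g_l$. So $\Psi(X)\ge1/8$ with probability $1-o(1)$. An exact posterior sample has the same joint law with the data as $X$ has. In the parity case we therefore accept with probability at least $3/4-o(1)$.

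In the null case, Hoeffding's inequality gives $P(\Psi(x)\ge1/16)\le e^{-n_2/512}$ for each fixed $x$. The function $\Psi$ has period $4\pi$ in each coordinate, and it is $M/2$-Lipschitz in the maximum norm. Take a union bound over a grid of spacing $1/(8M)$ on $[0,4\pi]^M$. For large $C_1$, this shows that $\sup_x\Psi(x)<1/8$ with probability $1-o(1)$. So we accept with probability $o(1)$.

The $o(1)$ terms vanish as $m\to\infty$, uniformly in $h$. The simulation and the test need only polynomially many bits of precision. ∎

**Corollary 2** *If LPN has no polynomial-time algorithm, then neither does filtering under Assumption 1 with all $h_k\le2C/\log n$. If $\mathrm{LPN}_m$ needs time $2^{\Omega(m/\log m)}$, then in the setting of Theorem 3,*

$$\tau\ge\exp\big(\Omega(ne^{-C/h}/\log^2n)\big)-\mathrm{poly}(n).$$

**Proof:** For the first claim, $h=2C/\log n$ gives $m=\lfloor\sqrt n/\log n\rfloor$. For the second, substitute the value of $m$. ∎

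## 4. EXAMPLES AND DISCUSSION

**Example 1 (Random walk field)** Let $X_t=X_{t-1}+\mathcal N(0,\Sigma)$, started from a known state. At each time, every node is read by one or two sensors of type (5). Put $\Delta=\max_j\Sigma_{jj}$, and assume $0<\Delta\le1$. In both examples, constants depend only on the sensor parameters.

The Kalman variance is at most the mean square error of any linear predictor. Predict a node by averaging its readings over the previous $\ell$ time steps, or by its initial value if $t\le\ell$. This gives $h_k\le C(1/\ell+\Delta\ell)$. With $\ell=\lceil\Delta^{-1/2}\rceil$, we get $h_k\le C\sqrt\Delta$. By Corollary 1, one particle and polynomial time suffice when

$$\Delta\le c/\log^2(MT/\varepsilon).$$

**Example 2 (The temperature model of [1])** Here $C_t=C_{t-1}+v_t$ and $v_t=v_{t-1}+\mathcal N(0,\Sigma)$, again from a known state. The sensors read $C_t$, and $\Delta$ is as above.

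Predict a node by extrapolating the line through the averages of its last two blocks of $\ell$ readings. For $t\le2\ell$, use the known initial state instead. The observation noise contributes $O(1/\ell)$ to the mean square error. The departure of $C_t$ from a line contributes $O(\Delta\ell^3)$. Hence $h_k\le C\Delta^{1/4}$, and one particle suffices when

$$\Delta\le c/\log^4(MT/\varepsilon).$$

Only the diagonal of $\Sigma$ enters. Suppose $\Sigma$ has $K$ eigenvalues of order one, whose eigenvectors have entries $O(M^{-1/2})$. Suppose its other eigenvalues are at most $\Delta_r$. Then $\Delta\le O(K/M)+\Delta_r$. If $\Delta_r$ is below half the threshold, $K$ may be as large as a constant times $M/\log^4(MT/\varepsilon)$. PF-MT would importance sample all $K$ of these directions, while PF-ST does not branch at all.

Several issues remain. The constants are conservative, and we report no simulations. The bounds depend on the horizon through $n$, and the work per reading grows with time. When $K_p\ge\varepsilon/4$, the bound on $N$ is exponential in $1/\varepsilon$. Assumption 1 excludes sensors whose Fisher information vanishes somewhere, such as the squared sensor of [2], and nonlinear dynamics are not covered.

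Finally, the lower bounds hold in the worst case over the class of models. They do not show that the powers of the logarithm in Examples 1 and 2 are necessary. Theorem 3 also relies on the periodicity of (6). For the failing sensor (5), it is open whether a small constant $h$ always permits polynomial time. Theorem 2 shows that such an algorithm could not work by listing log-concave components.
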